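\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trn}{^{\top}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}

\title{Compositional Abstractions for Infinite Networks of Switched Systems via a Finite Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the small-gain theorem of Sharifi, Swikir, Noroozi and Zamani for abstractions of infinite networks of discrete-time switched systems.
The theorem combines local simulation functions with uniform constants into a weighted sum for the whole network, provided that the gain operator is bounded and has spectral radius less than one.
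The original proof takes its weights from a lemma on positive operators in ordered Banach spaces.
We define them by a finite sum and verify them by one telescoping identity, so that the only external fact needed is Gelfand's formula.
Each weight depends on finitely many subsystems.
We keep the conventions used tacitly in the original proof: the norms of stacked vectors are compatible with those of their blocks, the sum of the local functions is finite, and the local inputs form an admissible input.
The last two are not needed for the estimates, but examples show that the statement requires them.
\end{abstract}

\section{Introduction}

Power grids, vehicle platoons and similar networks need controllers with formal guarantees, yet they are far too large for synthesis methods based on finite models~\cite{PT}.
One remedy is to design the controller for a simpler continuous system, called an abstraction, and to bound the resulting output error by a simulation function~\cite{GP}.
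For a network this can be done one subsystem at a time~\cite{RZ}.

Sharifi, Swikir, Noroozi and Zamani~\cite{SSNZ} extended this approach to countably many switched subsystems; see also~\cite{SSNZ2}.
Their main theorem builds a simulation function $\sum_i\mu_iV_{i,s_i}$ from local ones under the condition $r(\Psi)<1$.
Here $\Psi=\Lambda^{-1}\Gamma$, where $\Lambda$ lists the local decay rates and $\Gamma$ the coupling gains.
The difficulty is to find weights $\mu_i$, bounded above and away from zero, such that $\mu\trn(\Lambda-\Gamma)\ge\lambda_\infty\mu\trn$ for some $\lambda_\infty>0$.

For finite networks such weights come from the Perron--Frobenius theorem~\cite{DIW}.
For infinite networks, \cite{SSNZ,SSNZ2} quote a lemma of Kawan et al.~\cite[Lemma V.10]{KMSNZ}.
Its proof passes to the adjoint of $\Psi$ on $\ell^\infty$, expands a resolvent in a Neumann series to obtain a subeigenvector in the interior of the positive cone, and rescales that vector.
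A concise form of the resolvent step is given by Gl\"uck and Mironchenko~\cite[Proposition 3.10]{GM}, and this is the simplest earlier route that we know.
A recent construction of weights in~\cite[Theorem 4.1]{ZMNL} also passes through the spectral radius of an auxiliary operator.

This paper replaces that argument by a finite computation.
We take $m$ with $\|\Psi^m\|<1$ and observe that
\[
\mu\trn:=\one\trn(\id+\Psi+\dots+\Psi^{m-1})\Lambda^{-1}
\qquad\text{satisfies}\qquad
\mu\trn(\Lambda-\Gamma)=\one\trn-\one\trn\Psi^m .
\]
The right-hand side is uniformly positive and $\mu$ is bounded, which gives the required inequality.
No adjoint spectrum, resolvent, operator series or theory of cones is used, and the proof needs no lemma.

The ingredients have precedents.
Our sum is a truncated Neumann series.
Summing over finitely many steps is also how Geiselhart, Gielen, Lazar and Wirth~\cite{GGLW} turn a finite-step Lyapunov function into an ordinary one; we apply their device to the $\ell^1$-norm and the iteration $z\mapsto\Psi z$.
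The inequality $\|\Psi^m\|<1$ appears in~\cite[Remark 11]{SSNZ2} as a test for the small-gain condition.
The final summation of the local estimates is that of~\cite{SSNZ}, written in vector form.
Our contribution is to read the weights off the test itself, which removes the positive operator argument.

\smallskip
\emph{Notation:}
$\N$ is the set of positive integers, $\one$ is the sequence of ones, and $\id$ is the identity matrix.
Inequalities between sequences are componentwise.
For a nonnegative matrix $T=(t_{ij})_{i,j\in\N}$ we put $\|T\|:=\sup_j\sum_i t_{ij}$.
When finite, this is the operator norm of $T$ on $\ell^1$, and $0\le\one\trn T\le\|T\|\one\trn$.
The spectral radius of a bounded operator $T$ on a Banach space is given by Gelfand's formula $r(T)=\lim_{k\to\infty}\|T^k\|^{1/k}$; see~\cite[Theorem 10.13]{Rudin}.
The class $\mathcal K$ consists of the continuous, strictly increasing functions $\R_+\to\R_+$ that vanish at zero.

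\section{System Description}

We work in the setting of~\cite{SSNZ} and fix $p,q\in[1,\infty)$.
Subsystem $i\in\N$ has a finite set of modes $S_i$, a state $x_i\in\R^{n_i}$, an external input $u_i\in\R^{m_i}$ and an internal input $w_i$.
In mode $s_i\in S_i$ its next state and its output are
\begin{equation}\label{eq:sub}
\Sigma_i:\qquad x_i^+=f_{i,s_i}(x_i,w_i,u_i),\qquad y_i=h_{i,s_i}(x_i).
\end{equation}
It receives signals from a finite set $I_i\subset\N\setminus\{i\}$ of $\bar N_i$ neighbors, and sends signals to the set $\ol I_i:=\{j:i\in I_j\}$, which is also finite.
Accordingly, $w_i=(w_{ij})_{j\in I_i}$ and $y_i=(y_{ij})_{j\in\{i\}\cup\ol I_i}$ are split into finite-dimensional blocks.
The block $y_{ii}$ is the external output, and the subsystems are coupled by $w_{ij}=y_{ji}$.
With $s=(s_i)_{i\in\N}\in S:=\prod_iS_i$, this defines the network
\begin{equation}\label{eq:net}
\Sigma:\qquad x^+=f_s(x,u):=\bigl(f_{i,s_i}(x_i,w_i,u_i)\bigr)_{i\in\N},\qquad h_s(x):=(y_{ii})_{i\in\N}.
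\end{equation}
The state space $X$ consists of the sequences with $|x|_p:=(\sum_i|x_i|^p)^{1/p}<\infty$, and the input space $U$ of those with $|u|_q<\infty$.
Each $f_s$ is taken to map $X\times U$ into $X$, although~\eqref{eq:net} makes sense for arbitrary sequences.
Modes $s,s'$ are \emph{consecutive} if a switching signal can take the value $s$ and then the value $s'$.

The norms of the stacked vectors are left unspecified in~\cite{SSNZ}.
We require of them just what the proof there uses:
\begin{equation}\label{eq:norms}
|y_{ij}|\le|y_i|,\qquad |w_i|^p\le\bar N_i\sum_{j\in I_i}|w_{ij}|^p,
\end{equation}
where $w_{ij}$ and $y_{ji}$ are measured in the same norm.
Both inequalities hold, for instance, if block norms are combined by the maximum or by the $p$-norm.

The abstract subsystems $\hat\Sigma_i$ and their network $\hat\Sigma$ are described by the same symbols with hats.
They share the modes, neighbor sets, output spaces and internal input spaces of the concrete ones.

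\section{Abstractions for Switched Discrete-Time Systems}

The two networks are compared through the following notion, which~\cite{SSNZ} adapts from~\cite{GP}.

\begin{definition}\label{def:sim}
Functions $V_s:X\times\hat X\to\R_+$, $s\in S$, are \emph{simulation functions} from $\hat\Sigma$ to $\Sigma$ if there are $\alpha,b>0$, $\lambda\in(0,1)$ and $\rho_{\rm ext}\in\mathcal K$ with two properties.
First, for all $s\in S$, $x\in X$ and $\hat x\in\hat X$,
\begin{equation}\label{eq:sim1}
\alpha\,|h_s(x)-\hat h_s(\hat x)|_p^b\le V_s(x,\hat x).
\end{equation}
Second, for all consecutive $s,s'$ and all $x\in X$, $\hat x\in\hat X$, $\hat u\in\hat U$, some $u\in U$ satisfies
\begin{equation}\label{eq:sim2}
V_{s'}\bigl(f_s(x,u),\hat f_s(\hat x,\hat u)\bigr)\le(1-\lambda)V_s(x,\hat x)+\rho_{\rm ext}(|\hat u|_q).
\end{equation}
\end{definition}

Iterating~\eqref{eq:sim2} and applying~\eqref{eq:sim1} bounds the output error by a geometrically decaying term plus a term that depends only on the size of the abstract input.

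\section{Compositional Construction of Simulation Functions}

The next four assumptions are those of~\cite{SSNZ}.

\begin{assumption}\label{as:local}
For each $i\in\N$ there are functions $V_{i,s_i}:\R^{n_i}\times\R^{\hat n_i}\to\R_+$, $s_i\in S_i$, and constants $\alpha_i,\rho_{i,\rm int},\rho_{i,\rm ext}>0$ and $\lambda_i\in(0,1)$ such that the following hold.
\begin{itemize}
\item For all $s_i,x_i,\hat x_i$,
\begin{equation}\label{eq:loc1}
\alpha_i\,|h_{i,s_i}(x_i)-\hat h_{i,s_i}(\hat x_i)|^p\le V_{i,s_i}(x_i,\hat x_i).
\end{equation}
\item For all consecutive $s_i,s_i'$ and all $x_i,\hat x_i,\hat u_i$ there is $u_i$ such that, for all $w_i,\hat w_i$,
\begin{multline}\label{eq:loc2}
V_{i,s_i'}\bigl(f_{i,s_i}(x_i,w_i,u_i),\hat f_{i,s_i}(\hat x_i,\hat w_i,\hat u_i)\bigr)\\
\le(1-\lambda_i)V_{i,s_i}(x_i,\hat x_i)+\rho_{i,\rm int}|w_i-\hat w_i|^p+\rho_{i,\rm ext}|\hat u_i|^q.
\end{multline}
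\end{itemize}
\end{assumption}

\begin{assumption}\label{as:unif}
The bounds $\alpha_i\ge\ul\alpha$, $\lambda_i\ge\ul\lambda$ and $\rho_{i,\rm ext}\le\ol\rho_{\rm ext}$ hold with positive constants independent of $i$.
\end{assumption}

Put $\gamma_{ij}:=\rho_{i,\rm int}\bar N_i/\alpha_j$ for $j\in I_i$ and $\gamma_{ij}:=0$ otherwise, and let
\[
\Lambda:=\diag(\lambda_1,\lambda_2,\dots),\qquad
\Gamma:=(\gamma_{ij})_{i,j\in\N},\qquad
\Psi=(\psi_{ij})_{i,j\in\N}:=\Lambda^{-1}\Gamma .
\]
Every column of these matrices has finitely many nonzero entries.
Thus multiplying a row vector by them involves only finite sums.

\begin{assumption}\label{as:bdd}
$\|\Gamma\|<\infty$.
\end{assumption}

Then $\|\Psi\|\le\|\Gamma\|/\ul\lambda$, so $\Psi$ is a bounded operator on $\ell^1$.

\begin{assumption}\label{as:sg}
$r(\Psi)<1$.
\end{assumption}

Definition~\ref{def:sim} asks for finite values of $V_s$ and for an input in $U$.
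We call the composition \emph{well defined} if, for all $x\in X$, $\hat x\in\hat X$, $\hat u\in\hat U$ and all modes, the sum $\sum_iV_{i,s_i}(x_i,\hat x_i)$ is finite and the inputs in~\eqref{eq:loc2} can be chosen with $(u_i)_{i\in\N}\in U$.
Both properties are taken for granted in~\cite{SSNZ}, and Remark~\ref{rem:wd} shows that the theorem there fails if either is dropped.
We state that theorem in a form which shows where they enter.

\begin{theorem}\label{thm:main}
Let $\Sigma$ and $\hat\Sigma$, with norms as in~\eqref{eq:norms}, satisfy Assumptions~\ref{as:local}--\ref{as:sg}.
Then there are weights $0<\ul\mu\le\mu_i\le\ol\mu<\infty$ and a constant $\lambda_\infty\in(0,1)$ such that
\begin{equation}\label{eq:weights}
\frac{[\mu\trn(-\Lambda+\Gamma)]_i}{\mu_i}\le-\lambda_\infty\qquad\text{for all }i\in\N.
\end{equation}
The $[0,\infty]$-valued functions
\[
V_s(x,\hat x):=\sum_{i=1}^\infty\mu_iV_{i,s_i}(x_i,\hat x_i),\qquad s\in S,
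\]
satisfy~\eqref{eq:sim1} and~\eqref{eq:sim2} with $b=p$, $\alpha=\ul\mu\,\ul\alpha$, $\lambda=\lambda_\infty$ and $\rho_{\rm ext}(t)=\ol\mu\,\ol\rho_{\rm ext}t^q$, for any sequence $u=(u_i)_{i\in\N}$ of inputs as in~\eqref{eq:loc2}.
In particular, they are simulation functions from $\hat\Sigma$ to $\Sigma$ whenever the composition is well defined.
\end{theorem}

\begin{proof}
By Gelfand's formula there is $m\in\N$ with $\delta:=1-\|\Psi^m\|>0$. Define
\begin{equation}\label{eq:mu}
\mu\trn:=\one\trn(\id+\Psi+\dots+\Psi^{m-1})\Lambda^{-1}.
\end{equation}
Since $\Psi$ is nonnegative and $\ul\lambda\le\lambda_i<1$, we have $\ul\mu:=1<\mu_i\le\ol\mu:=\sum_{k=0}^{m-1}\|\Psi^k\|/\ul\lambda$.
Hence $\lambda_\infty:=\delta/\ol\mu$ lies in $(0,1)$.
As $\Lambda^{-1}(\Lambda-\Gamma)=\id-\Psi$, the sum telescopes:
\begin{equation}\label{eq:tel}
\mu\trn(\Lambda-\Gamma)=\one\trn-\one\trn\Psi^m\ge\delta\one\trn\ge\lambda_\infty\mu\trn .
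\end{equation}
This is~\eqref{eq:weights}.

Now fix $s,x,\hat x$ and put $v_i:=V_{i,s_i}(x_i,\hat x_i)$.
By~\eqref{eq:norms} and~\eqref{eq:loc1}, every output block obeys $|y_{ji}-\hat y_{ji}|^p\le v_j/\alpha_j$.
Summing over the external blocks gives
\[
\ul\alpha\,|h_s(x)-\hat h_s(\hat x)|_p^p\le\one\trn v\le\mu\trn v,
\]
which is~\eqref{eq:sim1}.
Summing over the blocks that enter subsystem $i$ and using~\eqref{eq:norms} gives $\rho_{i,\rm int}|w_i-\hat w_i|^p\le(\Gamma v)_i$.
Given $s'$, $\hat u$ and inputs $u_i$ as in~\eqref{eq:loc2}, the left-hand side $v_i^+$ of~\eqref{eq:loc2} is therefore at most $[(\id-\Lambda+\Gamma)v]_i+\ol\rho_{\rm ext}|\hat u_i|^q$.
Multiply by $\mu_i$ and sum over $i$.
The matrix $\id-\Lambda+\Gamma$ is nonnegative, so the order of summation is immaterial, and~\eqref{eq:tel} yields
\[
\mu\trn v^+\le\mu\trn(\id-\Lambda+\Gamma)v+\ol\mu\,\ol\rho_{\rm ext}|\hat u|_q^q
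\le(1-\lambda_\infty)\,\mu\trn v+\ol\mu\,\ol\rho_{\rm ext}|\hat u|_q^q .
\]
This is~\eqref{eq:sim2}.
If the composition is well defined, then $\mu\trn v\le\ol\mu\,\one\trn v<\infty$ and we may take $u\in U$.
\end{proof}

The proof does not depend on the remarks that follow.

\begin{remark}[The weights are local]
Formula~\eqref{eq:mu} is evaluated by starting from $\eta=\one$, applying the simultaneous update $\eta_j\leftarrow1+\sum_{i\in\ol I_j}\eta_i\psi_{ij}$ exactly $m-1$ times, and setting $\mu_j=\eta_j/\lambda_j$.
So, once $m$ is known, $\mu_j$ depends only on the finitely many subsystems at most $m-1$ links downstream of $j$.
If $\|\Psi\|<1$, which is the test applied to the power network in~\cite{SSNZ}, then $\mu_j=1/\lambda_j$ suffices.
\end{remark}

\begin{remark}[The decay rate]
The lemma of Kawan et al.\ also provides rates arbitrarily close to $(1-r(\Psi))\ul\lambda$.
This is not part of the theorem in~\cite{SSNZ}, but the same computation gives it.
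For $\theta\in(r(\Psi),1)$, choose $m$ with $\|\Psi^m\|\le\theta^m$, and put $\eta\trn:=\one\trn\sum_{k=0}^{m-1}(\Psi/\theta)^k$ and $\mu\trn:=\eta\trn\Lambda^{-1}$.
These weights are bounded and exceed one.
Telescoping gives $\eta\trn(\id-\Psi/\theta)\ge0$, whence
\[
\mu\trn(\Lambda-\Gamma)=\eta\trn(\id-\Psi)\ge(1-\theta)\eta\trn\ge(1-\theta)\ul\lambda\,\mu\trn .
\]
Thus Theorem~\ref{thm:main} also holds with $\lambda_\infty=(1-\theta)\ul\lambda$.
\end{remark}

\begin{remark}[The composition must be well defined]\label{rem:wd}
Take uncoupled scalar subsystems with one mode, $p=q=2$, $y_i=x_i$, $\hat y_i=\hat x_i$ and $\hat x_i^+=0$.
In both cases below, Assumptions~\ref{as:local}--\ref{as:sg} hold with $\alpha_i=\rho_{i,\rm int}=\rho_{i,\rm ext}=1$, $\lambda_i=1/2$ and $\Gamma=0$.
Let $\mu$ be any weights bounded above and away from zero.
\begin{itemize}
\item Let $x_i^+=0$ and $V_i=i^2(x_i-\hat x_i)^2$.
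The input $u=0\in U$ satisfies~\eqref{eq:loc2}, but $V(x,0)=\sum_i\mu_i=\infty$ at $x=(1/i)_{i\in\N}\in X$.
\item Let $x_i^+=x_i+u_i/i$ and $V_i=(x_i-\hat x_i)^2$.
Then $u_i=-ix_i$ satisfies~\eqref{eq:loc2}, and $V$ is finite.
At $x=\hat x=(1/i)_{i\in\N}$ and $\hat u=0$, however, \eqref{eq:sim2} forces $u_i=-1$ for all $i$, so that $u\notin U$.
\end{itemize}
On the other hand, the composition is well defined if $V_{i,s_i}(x_i,\hat x_i)\le c(|x_i|^p+|\hat x_i|^p)$ and $|u_i|^q\le c(|x_i|^p+|\hat x_i|^p+|\hat u_i|^q)$ with a single constant $c$, as summation over $i$ shows.
\end{remark}

\section{Example}

We compute the weights for a chain in which some gains exceed one.
Let $p=q=1$, $I_1=\emptyset$, $I_i=\{i-1\}$ for $i\ge2$, and $S_i=\{1,2\}$.
Fix $a_1,a_2\in\R$, and let $g_i=1$ for even $i$ and $g_i=1/16$ for odd $i$.
The concrete state $x_i=(\xi_i,\zeta_i)\in\R^2$, measured in the $1$-norm, and the abstract state $\hat x_i\in\R$ evolve by
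\[
\xi_i^+=a_{s_i}\xi_i+\zeta_i+g_iw_i+u_i,\qquad
\zeta_i^+=\tfrac12\zeta_i,\qquad
\hat x_i^+=a_{s_i}\hat x_i+g_i\hat w_i+\hat u_i,
\]
with the coupling terms omitted for $i=1$.
Both output blocks equal $\xi_i$ (respectively $\hat x_i$), and they are combined by the maximum norm.

Put $e_i:=\xi_i-\hat x_i$, $V_{i,s_i}:=|e_i|$ and $u_i:=\hat u_i-\zeta_i+(\frac12-a_{s_i})e_i$.
Then $e_i^+=\frac12e_i+g_i(w_i-\hat w_i)$.
So Assumptions~\ref{as:local}--\ref{as:bdd} hold with $\alpha_i=\rho_{i,\rm ext}=1$, $\lambda_i=\frac12$ and $\rho_{i,\rm int}=g_i$, and the composition is well defined by Remark~\ref{rem:wd}.

The nonzero entries $\psi_{j+1,j}$ of $\Psi$ equal $2$ for odd $j$ and $1/8$ for even $j$.
Hence $\|\Psi\|=2$ and $\|\Psi^2\|=1/4$, so Assumption~\ref{as:sg} holds and we may take $m=2$.
Formula~\eqref{eq:mu} gives $\mu_j=6$ for odd $j$ and $\mu_j=9/4$ for even $j$.
The identity in~\eqref{eq:tel} reads
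\[
6\cdot\tfrac12-\tfrac94\cdot1=\tfrac34\quad(j\text{ odd}),\qquad
\tfrac94\cdot\tfrac12-6\cdot\tfrac1{16}=\tfrac34\quad(j\text{ even}).
\]
Therefore $\sum_j\mu_j|\xi_j-\hat x_j|$ is a simulation function with $\lambda_\infty=1/8$ under arbitrary switching.
Constant weights would violate~\eqref{eq:weights} at every odd index.

\section{Conclusions}

We proved the main theorem of~\cite{SSNZ}, under its own assumptions and tacit conventions, from Gelfand's formula and a finite telescoping sum.
The exponent $m$ that certifies the small-gain condition also yields explicit weights and an explicit decay rate, and each weight is obtained by a finite local computation.

\end{document}
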